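# Weighted Linear Grammars Cannot Be Learned in Polynomial Time without Structural Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted linear grammars can be learned in polynomial time when the queries concern skeletons. We prove that this fails when the queries concern strings. Over every field, a learner whose hypotheses are weighted linear grammars needs $2^{\Omega((\log n)^{17/16})}$ queries, or hypotheses of that size, for infinitely many target sizes $n$. This bound is unconditional. If pseudorandom functions exist in $\mathrm{NC}^1$, no polynomial time learner succeeds with hypotheses of any efficiently evaluable form. Both results hold for counting derivations, for stochastic linear grammars with exact probability queries, and for two-tape automata with multiplicities.

**Keywords:** Grammatical inference, linear grammars, structural information, multiplicity queries, two-tape automata.

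## 1 Introduction

A linear derivation produces its string from both ends, and its *skeleton* records which end is used at each step. Many inference methods depend on having this information. Sakakibara [Sa90] learns context-free grammars from structural queries, and Sempere and Nagaraja [SN98] identify the TSDL grammars from positive skeletons. For even linear grammars the string determines the skeleton, so inference reduces to the regular case [Ta88]. We ask whether skeletons are necessary for efficient inference of linear grammars.

For membership queries the answer is known, for a reason unrelated to skeletons. Nondeterministic finite automata, whose skeletons carry no information, are already cryptographically hard to learn [AK95]. That obstacle disappears if the teacher reports the number or total weight of the derivations of a string: weighted automata over a field are learnable in polynomial time [BV96, BBBKV00]. So are weighted grammars, if the queries are structural [HO06].

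Less is known about weight queries on strings. Linear grammars with a center marker are the same as two-tape automata, and a skeleton is an alignment of the tapes. Multiplicity equivalence of these automata is decidable [HK91]. Yokomori [Yo93] studied learning in the deterministic case. Melideo and Varricchio [MV98], in the work closest to ours, gave a polynomial learner for two-tape automata with multiplicities when the output alphabet is unary. Bailly, Carreras and Quattoni [BCQ13] treat unknown alignments through a convex relaxation of rank minimization.

We show that the general problem is hard (Theorems 2 and 3). Thus skeletons cannot be replaced by polynomially many string queries, and the unary restriction in [MV98] cannot be removed. The main tool is Theorem 1. It gives a random weighted grammar of size $2^{\varepsilon N}$ which checks that many copies of an $N$-bit string agree, with error $2^{-(1-\varepsilon)N}$ on each input. Ordinary fingerprinting of that size has error about $2^{-\varepsilon N}$, which a polynomial learner can exploit.

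Several ideas around this construction are known. Angluin and Kharitonov [AK95] make queries useless by means of a validity check. The use of repeated copies of an input comes from [PW90, KV94]. Answering equivalence queries from a function outside the hypothesis class is in the spirit of [An90]. Lemma 1 decomposes derivations as in lower bounds for noncommutative skew circuits [Ni91, LMS16].

Section 2 gives the definitions. Section 3 describes the validity check and shows that performing it exactly requires a large grammar. Section 4 simulates the check and derives the lower bounds. Section 5 states what remains open.

## 2 Basic definitions and notation

The terminal alphabet is $\{0,1\}$, the reversal of $v$ is $v^R$, and logarithms are binary.

**Definition 1.** A *weighted linear grammar* over a field has productions of the forms $A\to aB$, $A\to Ba$ and $A\to a$, each with a weight in the field. The weight of a derivation is the product of the weights it uses. The weight of a string is the sum of the weights of its derivations. The *size* of the grammar is its number of productions.

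Longer productions can be split into this normal form with a linear increase in size.

**Definition 2.** A *weight query* returns the target's weight on a chosen string. An *equivalence query* proposes a hypothesis. If it is not equivalent to the target, the teacher returns a string on which they differ. Otherwise the learner has succeeded. A *polynomial learner* succeeds with probability at least $2/3$, in time polynomial in the target size and the length of the longest counterexample received.

A skeleton is described by the terminals in their order of production, each marked as left, right or final. A weighted linear grammar is a weighted automaton on these descriptions. Hence [BV96, BBBKV00] give a polynomial learner when both kinds of query concern skeletons.

**Definition 3.** A *program* with memory $\mu$ takes two binary strings $u,v$ of fixed lengths. It reads each once from left to right, in a fixed interleaving, and outputs a bit. It is deterministic and has at most $2^\mu$ states at each step. Its transitions may depend on the step.

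## 3 Structural and algebraic properties of the validity check

The construction has two integer parameters, $D\ge2$ and $b\ge D^{12}$. Put

$$d=D^5,\qquad N=db,\qquad Z=2^b,$$
$$E=7D^2,\qquad q=80D^8,\qquad K=2q^E,\qquad L=8K^{d+2}.$$

We use two *tapes*, each a copy of the real line, with the same layout.

**Definition 4.** Let $1\le c\le d$.

1. A *site of class $c$* is an odd multiple of $K^c$.
2. A *fine $c$-unit* is an interval $(2jK^c,\,2(j+1)K^c)$ with $j\in\mathbb Z$. For $c=d$ this interval is called *block number $j$*.
3. If $j$ is an odd multiple of $L^c$, the first site of class $c$ in block $j$ is a *net site*.
4. A *coarse $c$-unit* is the interval spanned by the blocks $j$ with $2iL^c<j<2(i+1)L^c$, for some $i\in\mathbb Z$.
5. *Post $i$* is the left end of block $iL^{d+1}$, and is regarded as having that block number. *Zone $i$* is the interval between posts $i$ and $i+1$.

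A fine $c$-unit contains sites of every class up to $c$ and of no higher class. A coarse $c$-unit has the same property for net sites. Each block contains at most one net site.

*Example 1.* With the illustrative values $d=2$ and $K=4$, block $0$ is $(0,32)$. Its sites are $4,12,16,20,28$, of classes $1,1,2,1,1$. The net repeats this kind of pattern on a much larger scale.

**Definition 5.** A site of class $c$ is a *cell* if it lies in a zone $i$ with $-(Z+c)\le i<Z+c$. An *input* $z=(u,v)$ assigns $b$ bits to each cell, where $u$ and $v$ list the contents of the two tapes in order. An *edge* joins consecutive cells of one class on one tape. It is *broken* if their contents differ.

The input is *valid*, written $V(z)=1$, if for each class all its cells on both tapes agree. Otherwise $V(z)=0$.

Valid inputs $(u_x,v_x)$ correspond to strings $x\in\{0,1\}^N$, which list the contents of the classes. Our grammars will generate strings $u\beta v^R$ with $\beta\in\{0,1\}$. Let $\nu$ be their common length, and put $w_x=u_x1v_x^R$.

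**Lemma 1.** *Suppose a weighted linear grammar with $s$ auxiliary symbols gives $u1v^R$ the weight $a+a'V(u,v)$ for every input, where $a,a'$ are constants and $a'\ne0$. Then $s\ge 2^{N/2}/(8\nu)$.*

*Proof.* Cut a string of length $\nu$ as $w_1w_2w_3$ at the two boundaries $p,p'$ that correspond to the origins of the tapes. Put $\alpha=w_2$ and $\alpha'=w_3w_1$. Let $\ell$ be the number of bits in block $0$. Call a prefix or suffix of $\alpha$ or $\alpha'$ *long* if it has at least $\ell$ letters. In $w_x$, each long prefix or suffix contains a complete block, so it determines $x$.

The constituents of a derivation are nested intervals, which grow from a center letter by one letter at a time. Select $p$ if the center is more than $\ell$ letters away from $p$, and select $p'$ otherwise. Take the shortest constituent with an end at the selected boundary. Either this constituent or its complement is a long prefix or suffix of $\alpha$ or $\alpha'$.

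Group the derivations by the selected boundary, this interval and its auxiliary symbol. There are at most $2\nu s$ groups. The remaining conditions for belonging to a group concern only the derivation below the constituent. So the total weight of a group is a function of the letters inside the interval times a function of those outside.

Multiply by the indicator that the middle letter is $1$, subtract $a$ times that indicator, and divide by $a'$. We obtain
$$\sum_x\alpha_x\otimes\alpha'_x \tag{1}$$
as a sum of $r\le3\nu s$ products. Here we identify functions with linear combinations of words. Each product has a factor on a long prefix or suffix.

In the space spanned by the words of length $|\alpha|$, let $\mathcal R$ be spanned by the right multiples $fy$ of the prefix factors $f$. Let $\mathcal L$ be spanned by the left multiples $yf'$ of the suffix factors $f'$. Define $\mathcal R',\mathcal L'$ in the same way for $\alpha'$. Then (1) vanishes when its two sides are reduced modulo $\mathcal R+\mathcal L$ and $\mathcal R'+\mathcal L'$.

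Order words of equal length lexicographically. By subtracting right multiples and discarding zeros, we can arrange that the leading word of one prefix factor is never a prefix of that of another. The leading words of $\mathcal R$ then form the set $\Pi$ of words that begin with one of these at most $r$ long words. Treat $\mathcal L$ symmetrically, obtaining a set $\Lambda$.

Consider a word in $\Pi\cap\Lambda$. If its distinguished prefix and suffix do not overlap, it is the leading word of some $fyf'\in\mathcal R\cap\mathcal L$. If they overlap, they determine the word, so there are at most $r^2$ such words. Therefore
$$\dim(\mathcal R+\mathcal L)\le|\Pi\cup\Lambda|+r^2 .$$

At most $2r$ of the $\alpha_x$ lie in $\Pi\cup\Lambda$. Hence at most $r^2+2r$ of them are leading words of $\mathcal R+\mathcal L$, and the others are independent modulo this space. The same holds for the $\alpha'_x$. By Sylvester's inequality, the reduced tensor (1) has rank at least $2^N-2(r^2+2r)$. It is zero, so $6r^2\ge2^N$, which gives the bound. □

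## 4 Simulation method

We now approximate $V$ by a signed sum of programs with memory $O(D^4b)=O(N/D)$.

Comparisons between the two tapes need little memory as long as they do not cross. However, they miss a simultaneous change on both tapes between one comparison and the next. We correct this error by subtracting terms that locate a broken edge in the lowest invalid class. Each such term checks the still lower classes again, in the room left between the earlier comparisons. Once many broken edges have been located, a checksum makes the term negligible.

**Definition 6.** Take a set of edges and a family of disjoint intervals such that each edge starts in one interval and ends in that interval or the next. For each interval, choose an independent, uniformly random $\mathbb F_2$-linear map to $\{0,1\}^h$, and apply it to the differences along the edges that start there. The *$h$-bit checksum* is $1$ if all the results are zero, and $0$ otherwise.

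If $2j$ intervals contain endpoints of broken edges of the set, then broken edges start in at least $j$ intervals. In that case
$$\Pr[\text{checksum}=1]\le2^{-hj}. \tag{2}$$

Let $H_0$ be a $D^4b$-bit checksum on all edges, with the blocks as intervals.

Given a set $S$ of blocks on the two tapes, call its members *full*. The *target* sites are the net sites and the sites in full blocks. Let $V_S$ indicate that, in each class, all target cells agree.

**Lemma 2.** *There is a signed sum $U$ of at most $(2\nu+1)^{2D}$ functions $V_S$, each with $|S|\le5D$, such that $U=1$ on valid inputs and $\Pr[H_0U\ne V]\le2^{-N}$ on every input.*

*Proof.* Let $S_0$ consist of block $0$ of each tape. Take the first cell of each class in block $0$ of tape 1 as the reference for that class. For a block $I$ containing cells, let $r_I$ indicate that they all agree with their references.

For such a block $I\notin S_0$, let $I^-$ be its neighbor in the direction of block $0$, and put $e_I=r_{I^-}(1-r_I)$. Then $V=V_{S_0}\prod_I(1-e_I)$. Define
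$$U=V_{S_0}\sum_{|T|\le2D}(-1)^{|T|}\prod_{I\in T}e_I .$$
Expanding the $e_I$ gives functions $V_S$ with $|S|\le4D+2\le5D$.

If at most $2D$ of the $e_I$ equal $1$, then $U=V$. Otherwise $V=0$. Each block with $e_I=1$ contains an endpoint of a broken edge, so (2) applies with $j=D$. □

Fix one such $S$. Write $V_S=V_1\cdots V_d$, where $V_c$ is the condition on class $c$. We expand $H_0V_S$ along a tree.

**Definition 7.** A *pair* consists of one point on each tape. A *chain* is a set of pairs that can be listed with both coordinates strictly increasing. Two consecutive pairs enclose a *box*, whose *sides* are the two open intervals between them. A side is *pure* if it meets no full block.

**Definition 8.** A *node* has integers $0\le\kappa\le\lambda\le d$, a chain $P$, a set of marked spots, and a $0/1$-valued function $\Phi$. Its *value* is $\Phi V_1\cdots V_\kappa$.

- The *spots* are the non-full blocks and the fine $\lambda$-units of the full blocks. Marked spots of these two kinds are *outer marks* and *inner marks*, respectively.
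- A block is *special* if it is full or is an outer mark.
- The *pieces* are the maximal intervals that avoid the marked spots, together with the individual target sites inside marked spots.
- A *run* is a sequence of consecutive coarse $\kappa$-units, or of consecutive fine $\lambda$-units in one full block.

A node with $\kappa=0$ is a leaf, and its value is *kept*. Any other node with $2D$ outer marks or $E$ inner marks is a leaf, and its value is *dropped*. All remaining nodes are *live*.

To start the tree, choose an integer $0\le\delta\le350D^3$ such that
$$|i+\delta-i'|\ge7D \tag{3}$$
whenever zone $i$ of tape 1 and zone $i'$ of tape 2 both contain full blocks. This is possible because fewer than $25D^2\cdot14D$ values are excluded.

The root has $\kappa=\lambda=d$ and no marks. Its chain pairs post $i$ of tape 1 with post $i+\delta$ of tape 2, for all $i$. Its function is $H_0$ times a *phase checksum*. A phase checksum is a fresh $D^3b$-bit checksum on the edges of classes at most $\lambda$ that lie inside full blocks, with the fine $\lambda$-units as intervals.

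At a live node with $e$ inner marks, put $W=q^{E-e}$ and $W'=W/q$. The *anchor* of a block is its left end plus $1/2$. Two invariants will hold at live nodes.

**(I1)** Each pair of $P$ is an initial pair of posts, or consists of two target cells of the same class greater than $\kappa$, at least one of them a net site.

**(I2)** If one side of a box contains the anchor of an outer mark, the other side contains a run of $W$ units.

A *sample* of an interval takes one target site of each class $c\le\kappa$ from each piece's intersection with the interval, whenever there is such a site. To *match* $r$ sites into a run, pair the $i$-th site with a target site of its class in unit number $i(W'+1)$. We use a net site if the run is coarse. A run of $(r+1)(W'+1)$ units suffices, and leaves at least $W'$ unused units before, between and after the chosen sites.

**Method (expansion of a live node).**

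1. *Release* from $P$ every pair containing a net site or post whose block number is within $L^{\kappa+1}/3$ of that of a special block on its tape. From now on $P$ denotes the remaining chain.

2. In each box choose a pure side $X$, and call the other side $Y$.
   - If $X$ meets no marked spot, match a sample of $Y$ into the coarse $\kappa$-units of $X$.
   - Otherwise split $X$ into intervals $X_-,X_0,X_+$, where $X_-$ and $X_+$ extend over its first and last $L/8$ coarse $\kappa$-units. Split $Y$ into $Y_-,Y_0,Y_+$, where $Y_0$ is spanned by a run of $W/(8D^2)$ units and meets no marked spot. Match a sample of $Y_-$ into $X_-$, a sample of $X_0$ into $Y_0$, and a sample of $Y_+$ into $X_+$.

3. Define a test $M_c$ for each $c\le\kappa$.
   - Call $c$ *exceptional* if a special block lies in a zone whose number is within $500D^3$ of $\pm(Z+c)$. In this case put $M_c=V_c$ and $Q_c=\emptyset$.
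   - Otherwise call a box *$c$-internal* if both sides lie between posts $-(Z+c)$ and $Z+c$. Let $Q_c$ be the set of new pairs of class $c$ in these boxes. Let $M_c$ indicate that the two cells of each pair in $Q_c$ agree.

4. Keep the term $\Phi M_1\cdots M_\kappa$.

5. Fix an order on the spots. For each $c\le\kappa$ and each unmarked spot $\sigma$ containing cells, let $\chi_{c,\sigma}$ indicate that $\sigma$ is the first unmarked spot containing an endpoint of a broken edge of class $c$. Create a child in which $\sigma$ is also marked, with
$$\kappa'=c-1,\qquad P'=P\cup Q_c\cup\dots\cup Q_\kappa,\qquad \Phi'=\Phi\,\chi_{c,\sigma}(1-V_c)\,M_c\cdots M_\kappa .$$
   - If $\sigma$ is an inner mark, put $\lambda'=\lambda$.
   - If $\sigma$ is an outer mark, start a new *phase*: put $\lambda'=\kappa'$, erase the inner marks, and multiply $\Phi'$ by a new phase checksum.

The tree and all factors other than the checksums are independent of the random choices.

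### 4.1 Correctness of the method

**Lemma 3.** *The method can be carried out at every live node, and (I1) and (I2) hold there.*

*Proof.* Both invariants hold at the root. Assume that they hold at a live node.

*Existence of a pure side.* Special blocks remain special along a branch, and there are fewer than $7D$ of them. Each can cause the release of at most one pair of posts on the whole branch. Thus every box lies within $7D$ consecutive zones on tape 1, and within their translates by $\delta$ on tape 2. By (3), it has a pure side.

By (I1), the ends of a pure side are posts or net sites of class greater than $\kappa$. Their block numbers are distinct multiples of $L^{\kappa+1}$, so the side contains at least $L/2$ coarse $\kappa$-units. After step 1, both ends are more than $L^{\kappa+1}/3$ blocks from every special block. Since $X_-$ and $X_+$ each extend over $L^{\kappa+1}/4$ blocks, we have:

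$(*)$ Each of $X_-,X_+$ lies in a piece that also contains a whole coarse $\kappa$-unit of $X_0$.

*Existence of $Y_0$.* If $X$ meets a marked spot, it contains an outer mark. Releasing pairs only enlarges boxes, so (I2) gives a run of $W$ units in $Y$. Divide it into $8D^2$ equal runs. There are fewer than $8D^2$ marks, and each meets the span of at most one of these runs. One of the spans can therefore serve as $Y_0$.

*Room for the matchings.* If a sample of $X_0$ has $r$ sites, then $r+1\le2Dd+2D\le5Dd$. Hence
$$(r+1)(W'+1)\le10DdW'=W/(8D^2).$$
Any sample has at most $8D^2d+2D+10DK^d<K^{d+1}$ sites, and $W'+1\le K$. So $K^{d+2}=L/8$ units suffice for each of the other matchings.

*The invariants at a child.* The matchings preserve order, so $P$ together with all the new pairs is a chain. The member of a new pair on the pure side is a net site. This gives (I1).

Suppose the child stays in the same phase, and consider the chain with all the new pairs. An anchor in $X$ lies in $X_0$, so its new box contains $W'$ consecutive unused units of $Y_0$. An anchor in $Y$ lies outside $Y_0$, when $Y_0$ is defined, so its new box contains $W'$ consecutive unused units of $X$. Passing to the subchain $P'$ only enlarges boxes. If these units are coarse, each contains at least $L\ge W'$ consecutive coarse $\kappa'$-units. Thus (I2) holds with $W'$.

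Suppose instead that the child starts a phase. Every pure side contains $L/2\ge q^E$ coarse $\kappa'$-units. Every other side meets a full block in an interval whose ends are multiples of $K^{\lambda'+1}$. That interval contains $K/2=q^E$ fine $\lambda'$-units. So (I2) holds again. □

**Lemma 4.** *We have $V_c\le M_c$. If $M_c=1$ and all endpoints of broken edges of class $c$ lie in marked spots, then $V_c=1$.*

*Proof.* Only target cells are compared, so $V_c\le M_c$. For the second statement we may assume that $c$ is not exceptional. By hypothesis, the cells of class $c$ within any one piece agree. In the rest of the proof, "cell" means target cell of class $c$.

First, all cells in a $c$-internal box agree. If $X$ meets no mark, it lies in one piece, and every piece with a cell in $Y$ is compared with it. Otherwise $Y_0$ lies in one piece, and every piece with a cell in $X_0$ is compared with $Y_0$. By $(*)$, the cells of $X_-$ and $X_+$ also have this common value. Finally, every piece with a cell in $Y_\pm$ is compared with $X_\pm$.

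Next, consecutive $c$-internal boxes have the same value. The pair between them contains a net site or post and was not released. The two coarse $\kappa$-units adjacent to that point therefore lie in one piece and meet no full block. By (I1) they contain no member of a pair of $P$, so one lies in each box. Both contain cells.

The $c$-internal boxes form a consecutive sequence. Since $\delta+7D\le400D^3$, they contain all cells except possibly some in the last $400D^3$ zones at either end of the range of class $c$. The last $500D^3$ zones at each end contain no mark, because $c$ is not exceptional. Thus each remaining cell shares a piece with a cell in a $c$-internal box. □

**Lemma 5.** *The function $H_0V_S$ is the sum of all kept and dropped terms, where a term at depth $j$ has sign $(-1)^j$. A dropped term is zero on valid inputs. On any fixed input it is nonzero with probability at most $2^{-N}$.*

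*Proof.* Since $V_c\le M_c$, telescoping gives
$$V_1\cdots V_\kappa=M_1\cdots M_\kappa-\sum_{c\le\kappa}V_1\cdots V_{c-1}\,(1-V_c)\,M_c\cdots M_\kappa .$$
By Lemma 4, $\sum_\sigma\chi_{c,\sigma}=1$ whenever $(1-V_c)M_c=1$. A phase checksum equals $1$ whenever $V_1\cdots V_\lambda=1$. It is introduced when $\kappa=\lambda$, so it does not change the value of its node.

Thus the root has value $H_0V_S$, and the value of a live node is its kept term minus the values of its children. This proves the first claim.

Now fix an input and a dropped term. The term is zero unless all its factors $\chi_{c,\sigma}$ equal $1$, which cannot happen on a valid input. If they all equal $1$, each marked spot contains an endpoint of a broken edge.

- If there are $2D$ outer marks, (2) applied to $H_0$ gives the bound $2^{-D^4b\cdot D}=2^{-N}$.
- If there are $7D^2$ inner marks, at most $10D\le5D^2$ of them are first or last units of full blocks. Each of the others contains an endpoint of a broken edge of class at most $\lambda$ inside a full block. Then (2) applied to the current phase checksum gives the bound $2^{-D^3b\cdot D^2}=2^{-N}$. □

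### 4.2 Complexity analysis

We have $\log K=O(D^2\log D)$ and $\log L=O(D^7\log D)$. Since $b\ge D^{12}$, it follows that $\log\nu=O(Db)$.

A branch has at most $2D\cdot E=14D^3$ steps, and a node has at most $d\nu$ children. Over all summands of Lemma 2, there are therefore $2^{O(D^4b)}$ terms.

A kept term is a conjunction, whose parts can be evaluated as follows.

1. **Unreleased comparisons.** They form a chain. Interleave the tapes so that the two cells of each pair are read consecutively. All these comparisons then share $O(b)$ bits. The other parts work under any interleaving.
2. **Released comparisons.** At each step, a special block is close enough to at most one multiple of $L^{\kappa+1}$ to cause a release. So at most $7D$ pairs are released per step, and $O(D^4)$ along a branch. Each takes $O(b)$ bits.
3. **Exceptional classes.** A special block makes $O(D^3)$ classes exceptional, so a branch has $O(D^4)$ of them. Each takes $O(b)$ bits.
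4. **The factors $\chi_{c,\sigma}(1-V_c)$.** There are $O(D^3)$ of them. Each stores the latest cell of class $c$ on each tape, one reference value and a few flags.
5. **Checksums.** Each needs at most two accumulators per tape at a time. Together, $H_0$ and the $O(D)$ phase checksums take $O(D^4b)$ bits.

Let $F$ be the signed sum of the kept terms over all summands of Lemma 2. Lemmas 2 and 5 and a union bound give the following theorem.

**Theorem 1.** *There is a random function $F=\sum_{i=1}^{t}\epsilon_iT_i$ with the following properties.*

1. *The number $t=2^{O(D^4b)}$ and the signs $\epsilon_i=\pm1$ are not random.*
2. *Each $T_i$ is computed by a program with memory $O(D^4b)$.*
3. *On valid inputs, $F=1$ always.*
4. *On each invalid input, $\Pr[F\ne0]\le2^{O(D^4b)-N}$, where $N=D^5b$.*

*The implied constants are absolute.*

### 4.3 Lower bounds for inference

Let $g:\{0,1\}^N\to\{0,1\}$ have an oblivious branching program of width $5$ and length at most $Z$. On a valid input, each of the zones $0,\dots,Z-1$ of tape 1 contains every bit of $x$. Executing one instruction per zone gives a constant-memory function $R(u)$ with $R(u_x)=g(x)$.

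Put $\beta_i=T_iR$ if $\epsilon_i=1$, and $\beta_i=1-T_iR$ otherwise. The program for $\beta_i$ gives a linear grammar whose auxiliary symbols are its states at each step. Reading $a$ from $u$ becomes $A\to aB$, reading $a$ from $v$ becomes $A\to Ba$, and the output $\beta$ becomes $A\to\beta$. This grammar derives each string $u\,\beta_i(u,v)\,v^R$ exactly once.

Join the $t$ grammars at a common axiom, with all weights $1$, and call the result $G_g$. If $t^+$ and $t^-$ count the two signs, then
$$G_g(u1v^R)=t^-+FR,\qquad G_g(u0v^R)=t^+-FR .$$
Strings of other lengths have weight $0$.

Define the *ideal function* $\phi_g$ by replacing $F$ with $V$. It does not depend on the checksums. For a sufficiently large absolute integer $C$, the number
$$n=2^{CD^4b}=2^{CN/D}$$
bounds both $\nu$ and the size of $G_g$. Moreover, for every string $w$,
$$\Pr[G_g(w)\ne\phi_g(w)]\le n2^{-N}, \tag{4}$$
and $G_g(w_x)=\phi_g(w_x)=t^-+g(x)$ always. These statements hold over the integers, and hence over every field.

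**Theorem 2.** *There is a constant $\gamma>0$ such that the following holds for every field and infinitely many $n$. Put $T=2^{\gamma(\log n)^{17/16}}$. Consider a randomized learner, of unlimited computational power, that asks at most $T$ queries and whose hypotheses are weighted linear grammars with at most $T$ auxiliary symbols. For some target of size at most $n$, with all weights $1$, and some teacher, with probability at least $1/2$ the learner fails and receives only counterexamples of length at most $n$.*

*Proof.* Take $g=1$, $b=D^{12}$ and $D$ large. Then $N=D^{17}$ and $\log n=CD^{16}$, so we can choose $\gamma$ with $T=2^{N/4}$. By Lemma 1, every permitted hypothesis differs from $\phi_g$ on some string of length $\nu$.

Consider the run in which weight queries are answered by $\phi_g$, and each equivalence query is answered by the first such string. This run is independent of the checksums. By (4), with probability at least $1-Tn2^{-N}\ge1/2$, the grammar $G_g$ agrees with $\phi_g$ on every string queried or returned.

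Let the actual teacher return that first string whenever it is a true counterexample, and answer in any correct way otherwise. In the event above, the actual run is the run just described, and the learner fails. Averaging over the checksums gives a fixed target. □

For arbitrary hypotheses we assume a pseudorandom function family $f_y:\{0,1\}^k\to\{0,1\}$ in $\mathrm{NC}^1$. This means that each $f_y$ has a bounded fan-in circuit of depth $O(\log k)$, and that no polynomial time oracle algorithm distinguishes $f_y$, for random $y$, from a random function with non-negligible advantage. Such families exist if factoring Blum integers is hard, or under the decisional Diffie–Hellman assumption [NR04].

**Theorem 3.** *If such a family exists, weighted linear grammars over $\mathbb Q$ or over a finite field have no polynomial learner. This holds even if all target weights are $1$ and the hypotheses are arbitrary programs that can be evaluated in polynomial time.*

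*Proof.* Suppose there is such a learner. Let $n^{a}$, with $a\ge1$, bound its running time and the evaluation time of its hypotheses. Fix $D\ge4Ca$, so that $T:=n^{a}\le2^{N/4}$.

By Barrington's theorem [Ba89], each $f_y$ has a width-$5$ oblivious branching program of length at most $k^{a'}$, for a constant $a'$. For large $k$ put $b=\lceil a'\log k\rceil$. Then $N\le k$, and $2^N$ is polynomial in $k$. The numbers $t^\pm$ can be computed in polynomial time by building the trees.

Given an oracle $f$, a distinguisher tabulates $g(x)=f(x0^{k-N})$. It runs the learner for at most $T$ steps, answering weight queries by $\phi_g$. If a hypothesis agrees with $\phi_g$ on at least three quarters of the strings $w_x$, it accepts. Otherwise it returns the first $w_x$ on which the hypothesis is wrong. It rejects if a time bound is exceeded or the learner stops.

Suppose $f=f_y$. By (4), the simulation is a correct interaction with the target $G_g$, except with probability at most $Tn2^{-N}=o(1)$. The target agrees with $\phi_g$ on all the $w_x$. So the distinguisher accepts with probability at least $2/3-o(1)$.

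Suppose $f$ is random, and fix the learner's coins. Its hypotheses are determined by the previous answers. They therefore belong to a set of at most $2^{(N+2)(T+1)}$ candidates that does not depend on $g$. By Hoeffding's inequality, each candidate reaches three quarters agreement with probability at most $e^{-2^N/8}$. The distinguisher thus accepts with probability $o(1)$, which contradicts pseudorandomness. □

The same proof rules out PAC learning with weight queries. The distinguisher can supply examples drawn uniformly from the $w_x$, and it only needs a hypothesis with error at most $1/4$ on them.

**Corollary 1.** *Theorems 2 and 3 also hold for stochastic linear grammars with exact probability queries, and for two-tape automata with multiplicities over binary alphabets.*

*Proof.* In $G_g$, give probability $1/(2t)$ to each production of the axiom, probability $1$ to each terminal production, and probability $1/2$ to every other production. This is a stochastic grammar. Its weights are those of $G_g$ divided by the known constant $t2^{\nu-1}$, so both proofs apply.

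For two-tape automata, represent $u\beta v^R$ by the pair $(u\beta,v)$. The programs give a two-tape automaton with the required multiplicities. Conversely, on pairs of these lengths, a two-tape hypothesis becomes a weighted linear grammar once its states record the two head positions. This costs a factor $O(\nu^2)$, which the bound of Lemma 1 absorbs for large $D$. □

## 5 Conclusions and future work

For weighted linear grammars, queries on skeletons allow polynomial time inference and queries on strings do not. The separation is unconditional when the hypotheses are linear grammars, and it holds for arbitrary hypotheses under a standard cryptographic assumption. It already occurs for finite languages over two letters.

Our targets are ambiguous, and the proof depends on cancellation between terms. It does not settle whether unambiguous linear grammars, or the TSDL grammars of [SN98], can be learned in polynomial time from membership and equivalence queries on strings. It also does not exclude learning a stochastic target approximately under its own distribution, because valid inputs have very small probability there. Finally, we have not optimized the exponent $17/16$, and we do not know whether a quasi-polynomial time learner exists.
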